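# A Direct Proof of the Offline Error Bound for Regularized Approximate Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized approximate linear programs compute value functions from samples and large feature sets. Their main guarantee, due to Petrik, Taylor, Parr, and Zilberstein, bounds the error when constraints are missing or imprecise. Its original proof compares the solutions of five linear programs and quotes three lemmas on the Bellman operator. We prove all three of its inequalities, with the same constants, by one short argument. The argument compares the computed solution with a single explicit function, and it needs no auxiliary program, value iteration, or optimal policy. A three-state example shows that the constants cannot be lowered for general objective weights.

## 1. Introduction

Markov decision processes (MDPs) with many states are usually solved by fitting a value function to a set of features. Approximate linear programming (ALP) does the fitting with a linear program that has one constraint for each state and action (Schweitzer & Seidmann, 1985; de Farias & Van Roy, 2003). In practice, most of the constraints are dropped and the rest are estimated from observed transitions. Petrik et al. (2010) introduced $L_1$-regularized ALP (RALP) to control the resulting error. Their main theorem, the *offline error bound*, measures the effects of the features, the missing constraints, the estimated transitions, and the estimated objective.

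This paper gives a simpler proof of that theorem. The proof rests on the Bellman equation and on the fact that an average lies between an infimum and a supremum. These give one two-sided inequality. Its upper side bounds the mean error of the solution, and its lower side bounds how negative the error can be.

In comparison with Petrik et al. (2010), we never relate the solution of one program to that of another. They first analyze the full program. They then reach the sampled and estimated programs in two further derivations, each through an auxiliary program with a different objective. We treat the estimated program directly and obtain the other two as special cases. In comparison with de Farias and Van Roy (2003), whose bound covers only the full program, we do not iterate the Bellman operator or pass to a limit. The individual devices we use are classical and are credited in Section 5. The contribution is a route that needs so few of them.

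Section 2 fixes the notation, and Section 3 defines RALP. Section 4 states the bound, explains the idea of the proof, and discusses tightness. Section 5 concludes and describes related work. The complete proof is in Appendix A.1.

## 2. Framework and Notation

This section defines the decision process and its constraint sets. An MDP has a possibly infinite set of states $\mathcal S$, a finite set of actions $\mathcal A$, transition matrices $P_a$, reward vectors $r_a$, and a discount factor $\gamma\in[0,1)$. The Bellman operators are
$$L_av=r_a+\gamma P_av,\qquad Lv=\max_{a\in\mathcal A}L_av,$$
and the optimal value function $v^*$ solves $Lv^*=v^*$.

Inequalities between functions hold in every state, and a scalar also denotes the corresponding constant function. For a distribution $\rho$ on $\mathcal S$, we write $\rho^{\mathsf T}v$ for the mean of $v$ and put $\|v\|_{1,\rho}=\rho^{\mathsf T}|v|$. As usual, rewards, features, and value functions are bounded, which is automatic when $\mathcal S$ is finite.

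**Definition 1.** For $\eta\in\mathbb R$, the set of *$\eta$-transitive-feasible* functions is
$$\mathcal K(\eta)=\{v: v\ge Lv-\eta\}.$$
Given a set $\Sigma\subseteq\mathcal S\times\mathcal A$ of sampled pairs, its sampled counterpart is
$$\bar{\mathcal K}(\eta)=\{v: v(s)\ge (L_av)(s)-\eta\ \text{ for all }(s,a)\in\Sigma\}.$$
We abbreviate $\mathcal K=\mathcal K(0)$ and $\bar{\mathcal K}=\bar{\mathcal K}(0)$.

Since sampling keeps a subset of the constraints, $\mathcal K(\eta)\subseteq\bar{\mathcal K}(\eta)$ for every $\eta$.

## 3. Regularized Approximate Linear Programming

Let $\Phi$ be a matrix whose finitely many columns are the features. For penalty weights $e\ge0$ and a regularization coefficient $\psi\ge 0$, the representable functions are
$$\mathcal M(\psi)=\Big\{\Phi w:\ \sum_i e(i)\,|w(i)|\le\psi\Big\}.$$
RALP minimizes $\rho^{\mathsf T}v$ over $\mathcal K\cap\mathcal M(\psi)$. The coefficient $\psi$ is fixed throughout, so we write $\mathcal M$ for $\mathcal M(\psi)$ and also omit $\psi$ from the error terms below.

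**Assumption 2.** Every constant function belongs to $\mathcal M$.

It follows that $v+c\in\mathcal M$ for all $v\in\mathcal M$ and $c\in\mathbb R$. This is immediate under the convention of Petrik et al. (2010), who leave the constant feature unpenalized. For other weights $e$, it holds because $\mathcal M$ is a polyhedron that contains the line of constants.

## 4. Sampling Bounds

This section states the guarantee for three versions of RALP. Let $\bar\rho$ be a distribution used in place of $\rho$, typically the empirical distribution of the sampled states. Let $\tilde{\mathcal K}$ be a set used in place of $\bar{\mathcal K}$, typically obtained by replacing each expectation with an average over observed successors. The programs are as follows.

| Program | Minimize | Over | Optimal solution |
|---|---|---|---|
| Full ALP | $\rho^{\mathsf T}v$ | $\mathcal K\cap\mathcal M$ | $\hat v$ |
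| Sampled ALP | $\bar\rho^{\mathsf T}v$ | $\bar{\mathcal K}\cap\mathcal M$ | $\bar v$ |
| Estimated ALP | $\bar\rho^{\mathsf T}v$ | $\tilde{\mathcal K}\cap\mathcal M$ | $\tilde v$ |

We allow any $\Sigma$, $\bar\rho$, and $\tilde{\mathcal K}$ that meet the following two assumptions of Petrik et al. (2010), in which $\epsilon_p,\epsilon_c,\epsilon_s\ge0$.

**Assumption 3 (Constraint Sampling).** We have $\bar{\mathcal K}\cap\mathcal M\subseteq\mathcal K(\epsilon_p)$, and $|(\rho-\bar\rho)^{\mathsf T}v|\le\epsilon_c$ for every $v\in\mathcal M$.

**Assumption 4 (Constraint Estimation).** We have $\bar{\mathcal K}(-\epsilon_s)\cap\mathcal M\subseteq\tilde{\mathcal K}\cap\mathcal M\subseteq\bar{\mathcal K}(\epsilon_s)$.

Thus $\epsilon_p$ accounts for the missing constraints, $\epsilon_c$ for the objective, and $\epsilon_s$ for the estimated transitions.

**Theorem 5 (Offline Error Bound; Petrik et al., 2010, Theorem 8).** *Suppose that Assumptions 2–4 hold, and put $\epsilon=\frac{2}{1-\gamma}\min_{v\in\mathcal M}\|v-v^*\|_\infty$. Any optimal solutions of the three programs satisfy*
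$$
\begin{aligned}
\|\hat v-v^*\|_{1,\rho}&\le\epsilon,\\
\|\bar v-v^*\|_{1,\rho}&\le\epsilon+2\epsilon_c+\frac{2\epsilon_p}{1-\gamma},\\
\|\tilde v-v^*\|_{1,\rho}&\le\epsilon+2\epsilon_c+\frac{3\epsilon_s+2\epsilon_p}{1-\gamma}.
\end{aligned}
$$

The proof appears in Appendix A.1. Its idea is to follow only the top and the bottom of an error function, which reduces the Bellman constraints to two scalar equations. With $\delta=\min_{v\in\mathcal M}\|v-v^*\|_\infty$, they are
$$T=\gamma T+2\delta+\epsilon_s,\qquad B=\gamma B+\epsilon_s+\epsilon_p .$$
Some feasible function has error at most $T$ in every state, and every feasible function has error at least $-B$. The third bound is exactly $T+2\epsilon_c+2B$. This also explains the coefficient 3, since $\epsilon_s$ enters once through $T$ and twice through $B$.

The next result shows that the short argument loses nothing in the worst case. It plays no part in the proof of Theorem 5.

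**Proposition 6 (Tightness).** *Fix $\gamma\in(0,1)$ and $\epsilon,\epsilon_c,\epsilon_p,\epsilon_s\ge0$. There are three-state instances with these parameters that satisfy Assumptions 2–4 and in which the error of an optimal $\tilde v$ is arbitrarily close to the third bound of Theorem 5.*

The construction appears in Appendix A.2. It chooses $\rho$ and $\bar\rho$ freely, so it does not exclude better bounds for particular sampling schemes.

## 5. Conclusion and Related Work

We derived the offline error bound from one two-sided inequality and one use of optimality. That inequality, (1) below, is classical. It underlies the value iteration bounds of MacQueen (1966); see also Puterman (1994). Taking an infimum on both sides of a Bellman inequality is the usual maximum-principle argument. Shifting a best approximation by a constant to make it feasible is the idea of de Farias and Van Roy (2003, Theorem 2). Paying twice for the negative part of the error appears in both Desai et al. (2009) and Petrik et al. (2010).

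The earlier argument closest in form is that of Desai et al. (2009, Theorem 1), which also compares an optimizer directly with a shifted best approximation. It concerns a different program, the smoothed ALP, with exact transitions and objective. It defines the shift through an auxiliary linear program and controls violations through the matrix $\sum_k(\gamma P_{\pi^*})^k$ of an optimal policy $\pi^*$. Here the two sides of (1) do both jobs.

Among later works, Taylor and Parr (2012) restate the bound and study how to reduce $\epsilon_s$. Taylor et al. (2014) give a Lyapunov-weighted variant for noiseless samples by constructing a second MDP with altered rewards. Lakshminarayanan et al. (2018) bound the error of relaxed programs in terms of two further families of linear programs. We know of no proof of Theorem 5 simpler than the one below.

As in the original theorem, $\epsilon_p$, $\epsilon_c$, and $\epsilon_s$ are inputs. Bounding them for a given domain is a separate problem.

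## A. Proofs

### A.1. Sampling Bounds

**Proof of Theorem 5.** It suffices to prove the third inequality. The second is its special case $\tilde{\mathcal K}=\bar{\mathcal K}$, $\epsilon_s=0$. The first is the case in which also $\Sigma=\mathcal S\times\mathcal A$, $\bar\rho=\rho$, and $\epsilon_p=\epsilon_c=0$. Put
$$d=\tilde v-v^*,\qquad \delta=\min_{v\in\mathcal M}\|v-v^*\|_\infty,\qquad T=\frac{2\delta+\epsilon_s}{1-\gamma},\qquad B=\frac{\epsilon_s+\epsilon_p}{1-\gamma}.$$

For any $v$ we have $L_av=L_av^*+\gamma P_a(v-v^*)$, and each entry of $P_a(v-v^*)$ is an average of $v-v^*$. Maximizing over $a$ therefore gives
$$v^*+\gamma\inf(v-v^*)\ \le\ Lv\ \le\ v^*+\gamma\sup(v-v^*).\tag{1}$$

*The mean of $d$.* Add $T-\delta$ to a best approximation of $v^*$ in $\mathcal M$. The result is a function $u\in\mathcal M$ with $T-2\delta\le u-v^*\le T$. By the upper side of (1),
$$Lu+\epsilon_s\ \le\ v^*+\gamma T+\epsilon_s\ =\ v^*+T-2\delta\ \le\ u .$$
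Hence $u\in\bar{\mathcal K}(-\epsilon_s)$, and $u\in\tilde{\mathcal K}$ by Assumption 4. Optimality gives $\bar\rho^{\mathsf T}\tilde v\le\bar\rho^{\mathsf T}u$, so by Assumption 3,
$$\rho^{\mathsf T}d\ \le\ \rho^{\mathsf T}(u-v^*)+2\epsilon_c\ \le\ T+2\epsilon_c .$$

*The infimum of $d$.* Adding a constant $c$ to a function $v$ raises every slack $v-L_av$ by $(1-\gamma)c$. Since $\tilde v\in\bar{\mathcal K}(\epsilon_s)$ by Assumption 4, the function $\tilde v+\epsilon_s/(1-\gamma)$ lies in $\bar{\mathcal K}\cap\mathcal M$, and thus in $\mathcal K(\epsilon_p)$ by Assumption 3. Removing the constant gives $\tilde v\ge L\tilde v-\epsilon_s-\epsilon_p$. By the lower side of (1),
$$d\ \ge\ \gamma\inf d-(1-\gamma)B .$$
Taking the infimum over states yields $\inf d\ge-B$.

Consequently $|d|\le d+2B$ in every state, and
$$\|d\|_{1,\rho}\ \le\ \rho^{\mathsf T}d+2B\ \le\ T+2\epsilon_c+2B\ =\ \epsilon+2\epsilon_c+\frac{3\epsilon_s+2\epsilon_p}{1-\gamma}.\qquad\blacksquare$$

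### A.2. Tightness

**Proof of Proposition 6.** Put $\delta=(1-\gamma)\epsilon/2$, define $T$ and $B$ as above, and let $H$ be large. There is one action, and there are three states, listed in the order $x,y,z$. States $y$ and $z$ are absorbing. State $x$ moves to $z$ with probability $\epsilon_s/(\gamma H)$ and to $y$ otherwise. The only sample is a transition from $x$ to $y$.

Take $\psi=1$, an unpenalized constant feature, and one feature of penalty weight 1,
$$\phi=(\delta+\epsilon_s+\epsilon_p/2,\ 0,\ H).$$
Choose the rewards $r=(I-\gamma P)v^*$, where $v^*=(2\delta,0,0)-\phi$. Let $\bar\rho$ and $\rho$ be the distributions on $\{y,z\}$ with
$$\bar\rho^{\mathsf T}\phi=\frac{T+B}{2},\qquad \rho^{\mathsf T}\phi=\frac{T+B}{2}+\epsilon_c .$$

The representable functions are $v=c+(k-1)\phi$ with $c\in\mathbb R$ and $k\in[0,2]$. Their errors are $d=v-v^*=c+k\phi-(2\delta,0,0)$. Since $d(z)-d(x)\ge2\delta$, we have $\|d\|_\infty\ge\delta$, with equality at $k=0$, $c=\delta$. Thus $\epsilon$ has the prescribed value.

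The exact slacks $v-Lv$ at $x$, $y$, and $z$ are
$$(1-\gamma)c+k(\delta+\epsilon_p/2)-2\delta,\qquad (1-\gamma)c,\qquad (1-\gamma)(c+kH).$$
The first exceeds each of the others by at most $\epsilon_p$, and $|(\rho-\bar\rho)^{\mathsf T}v|=|k-1|\epsilon_c\le\epsilon_c$. So Assumption 3 holds. The estimated slack at $x$ is the exact slack plus $(k-1)\epsilon_s$, so Assumption 4 holds as well.

The estimated constraint simplifies to $c+k(T+B)/2\ge T$, which says $\bar\rho^{\mathsf T}d\ge T$. The choice $k=2$, $c=-B$ meets it with equality and is therefore optimal. For this choice, $\rho^{\mathsf T}d=T+2\epsilon_c$, $d(y)=-B$, and $d(z)\ge0$. Hence
$$\|d\|_{1,\rho}=T+2\epsilon_c+2B\rho(y),$$
and $\rho(y)\to1$ as $H\to\infty$. $\blacksquare$
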